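# From Shifted Noise to Exact Unlearning: A Short Proof for Prefix-sum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Ullah and Arora (2023). The theorem concerns learners that answer adaptive prefix-sum queries with the Gaussian binary tree mechanism. It says that such a learner is $\rho$-stable in total variation, and that a point can be unlearnt exactly at an $\tilde O(\rho)$ fraction of the cost of retraining. Our proof tracks the noise in the tree instead of the noisy responses. Seen this way, unlearning shifts or negates a few independent Gaussian vectors. Exactness follows from one density identity, the cost from a union bound, and stability from these two. We keep the original algorithms and noise level, apart from misprints that we list, and lower the bound on the retraining probability from $\rho\log n$ to $\rho/3$.

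## 1 Introduction

A model trained on personal data may have to be updated when a contributor withdraws. **Exact unlearning** asks that the updated system, including everything it stores, be distributed as if it had been trained without that contributor. Ullah and Arora (2023) showed how to achieve this much faster than retraining for any learner built from adaptive prefix-sum queries of bounded sensitivity. This is their Theorem 1, and their unlearning guarantees for stochastic convex optimization (SCO) rest on it. We give an elementary proof.

**Motivating Example:** Suppose that a learner computes a noisy gradient $r=\nabla\ell(w_1;z)+\xi$ and then takes many further steps, in which $z$ matters only through $r$. We wish to replace $z$ by $z'$. With $\Delta=\nabla\ell(w_1;z')-\nabla\ell(w_1;z)$, we have
$$r=\nabla\ell(w_1;z')+(\xi-\Delta).$$
So the stored run, with all its later adaptive steps, is *already* a run on the new data. Its only defect is that the noise $\xi-\Delta$ has the wrong law. Repairing this is a problem about one Gaussian vector, in which the learner plays no part.

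### 1.1 Our Results and Techniques

**Removing adaptivity:** A prefix-sum learner reads each point once. Replacing a point therefore calls for the same shift $\Delta$ at every tree node containing it, and $\Delta$ is determined before the noise at any of those nodes is drawn. Once we condition on the earlier noise, unlearning acts separately on independent Gaussians. We never need the law of the responses or of the iterates.

**Stability as a corollary:** The original proof obtains stability from differential privacy and then uses it to bound the retraining probability. We argue in the opposite direction. An exact unlearning algorithm that rarely changes the model is itself a proof of stability.

| Claim | Ullah and Arora (2023) | This paper |
|---|---|---|
| Stability | Rényi privacy, two composition theorems, passage to KL divergence, Bretagnolle–Huber inequality | Corollary of the next two rows |
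| Exactness | Induction on conditional laws of the nodes, with cases and an imported coupling lemma | A substitution, a density identity and independence |
| Retraining probability | $\rho\log n$, from stability | $\rho/3$, from a union bound |

*Table 1: Ingredients of the two proofs. Ours is given in full in Appendix B and uses no cited result.*

### 1.2 Related work

The theorem and both algorithms are due to Ullah and Arora (2023). They build on the coupling approach to unlearning of Ullah et al. (2021) and on the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

The closest later work is that of Nguyen-Tang and Arora (2026) on reinforcement learning. They simplify the framework by overwriting the deleted user with a dummy, which avoids the random permutation but changes the unlearning criterion. They report a relative cost of $\rho\sqrt{\ln T}$ over $T$ episodes. Our Lemma 3 is a replacement statement of this kind, and the permutation costs us two more sentences. This comparison is with their algorithm and stated guarantee; we have not examined their proofs. Step-by-step acceptance and reflection also appears in federated unlearning (Yin et al., 2026) and speculative sampling (De Bortoli et al., 2025).

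Our two tools are known. Lemma 1 is the reflection coupling (Lindvall and Rogers, 1986), with the point reflection used by Ullah et al. (2021). We write it as a map on the noise, as do Bou-Rabee et al. (2020). Lemma 2 is an instance of randomness alignment from differential privacy (Zhang and Kifer, 2017). For example, Kaplan et al. (2026) shift the noise along a tree path to prove privacy for linear statistics. In a related spirit, Denisov et al. (2022) show that adaptivity does not harm the privacy of Gaussian matrix mechanisms. Our contribution is to show that the unlearning algorithm is a combination of these two tools, and that this gives all three parts of the theorem.

## 2 Problem Setup and preliminaries

A learning algorithm $\mathbf A$ maps a dataset $S$ to a model $\mathcal A(S)$ and a stored state. An unlearning algorithm $\mathbf U$ updates both when a point $z$ is deleted. The request is chosen independently of the algorithm's randomness, and is ignored if $z\notin S$. Points carry identifiers, so equal values count as distinct points. All functions are measurable. We write $[n]=\{1,\dots,n\}$, and $\log$ may be read in base $e$ or $2$.

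**Definition 1 (Exact unlearning).** The pair $(\mathbf A,\mathbf U)$ is exact if $\mathbf U(\mathbf A(S),z)$ and $\mathbf A(S\setminus\{z\})$ have the same law for every $S$ and $z$.

**Definition 2 (TV stability).** The learner is $\rho$-TV stable if $\mathsf{TV}(\mathcal A(S),\mathcal A(S'))\le\rho$ whenever $S'$ arises from $S$ by deleting or inserting one point.

Here $\mathsf{TV}(X,Y)=\sup_E|\mathbb P(X\in E)-\mathbb P(Y\in E)|$. For jointly defined $X$ and $Y$, this is at most $\mathbb P(X\ne Y)$.

**Definition 3 (Relative unlearning complexity).** This is the expected number of queries made by $\mathbf U$, divided by the expected number made by $\mathbf A$.

**Reflection Coupling:** Let $\phi$ be the density of $\mathcal N(0,\sigma^2 I)$. For vectors $\Delta,\xi$ and a number $V\in[0,1]$, define
$$M_\Delta(\xi,V)=\begin{cases}\xi-\Delta&\text{if }V\le\phi(\xi-\Delta)/\phi(\xi)\quad(\textit{accept}),\\ -\xi&\text{otherwise}\quad(\textit{reject}).\end{cases}$$
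Lemma 1 shows that, for uniform $V$, this map preserves the Gaussian law and rarely rejects when $\|\Delta\|\ll\sigma$.

## 3 Prefix-sum Queries

A learner is specified by an initial model $w_1$, increment functions $p_t$ with values in $\mathbb R^d$, update functions $U_t$, and a selector $\mathcal S$ that reads the first $T$ iterates. Here $T\le n$, where $n$ is the initial number of points. These inputs and the noise level $\sigma$ stay fixed when the dataset changes. Evaluating some $p_t$ at one point counts as one query.

**Definition 4.** On a data sequence $x$, the prefix-sum queries are $q_t=\sum_{i\le t}p_i(w_{\le i},x_i)$. They are $B$-sensitive if, with the iterates held fixed, deleting or inserting a point moves each $q_t$ by at most $B$ in norm.

A replacement is a deletion followed by an insertion, so
$$\|p_t(w_{\le t},z')-p_t(w_{\le t},z)\|\le 2B.\tag{1}$$
We use sensitivity only through (1), and only at iterates that a run can produce.

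### 3.1 Learning with a Noisy Binary Tree

The vertices of the tree are the dyadic intervals $\{k2^h+1,\dots,(k+1)2^h\}$ with $k,h\ge0$. Those with even $k$ are left children. The binary expansion of $t$ partitions $[t]$ into a set $D_t$ of left children. For instance, $D_6$ consists of $\{1,2,3,4\}$ and $\{5,6\}$.

We reserve the word *node* for vertices that carry noise. Any fixed collection containing the left children will do.

**Algorithm 1:** $\mathsf{TreeLearn}(S)$

1. Put $S$ in a uniformly random order $x$.
2. For each step $t=1,\dots,|S|$, do lines 3–5.
3. Set $g_t=p_t(w_{\le t},x_t)$.
4. For each node $b$ ending at $t$, smallest first, set $u_b=\sum_{i\in b}g_i$ and $r_b=u_b+\xi_b$, with fresh $\xi_b\sim\mathcal N(0,\sigma^2I)$.
5. Set $w_{t+1}=U_t\big(w_{\le t},\sum_{b\in D_t}r_b\big)$.
6. Store the state $(x,g,u,r,w)$ and output $\mathcal S(w_{\le T})$.

The state is a deterministic function of the ordering and the noise, and we denote it by $F(x,\xi)$. It determines the model and the exact sums at all other vertices. It therefore suffices to prove exactness for this state.

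### 3.2 Unlearning by Shifting the Noise

The unlearning algorithm undoes the last step, moves the last point into the vacated position, and tests the nodes above that position.

**Algorithm 2:** $\mathsf{TreeUnlearn}(z)$

1. Let $j$ be the position of $z$, and let $z'=x_n$. Erase $x_n$ and everything computed in step $n$. If $j=n$, go to line 7.
2. Compute $\Delta=p_j(w_{\le j},z')-p_j(w_{\le j},x_j)$. Set $x_j\gets z'$ and $g_j\gets g_j+\Delta$.
3. For each stored node $b\ni j$, smallest first, do lines 4–6.
4. Let $u=u_b$ and $u'=u+\Delta$. Set $u_b\gets u'$ and draw $V_b\sim\mathsf{Unif}[0,1]$.
5. If $V_b\le\phi(r_b-u')/\phi(r_b-u)$, keep $r_b$.
6. Otherwise set $r_b\gets u+u'-r_b$ and *retrain*: redo, with fresh noise, everything that Algorithm 1 computes after $r_b$. Then leave the loop.
7. Store the state and output $\mathcal S(w_{\le T})$.

These are Algorithms 2 and 3 of Ullah and Arora (2023), with the corrections listed in Appendix A. Since $r_b-u=\xi_b$, lines 5 and 6 leave node $b$ holding
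$$u'+M_\Delta(\xi_b,V_b),\tag{2}$$
and they retrain exactly when $M_\Delta$ rejects. The proof is built on this observation.

**Theorem 1.** *Let $n\ge2$, $B>0$ and $0<\rho\le1$, and set $\sigma^2=64B^2\log^2(n)/\rho^2$. For $B$-sensitive prefix-sum queries on $n$ points:*

1. *Algorithm 1 is $\rho$-TV stable.*
2. *Algorithm 2 unlearns exactly.*
3. *The relative unlearning complexity is at most $\rho/3+2/n$.*

The term $2/n$ counts the two queries in line 2. The original proof incurs the same term and absorbs it into $\tilde O(\rho)$. For $\rho\ge1/n$, our bound is $O(\rho)$ with no logarithmic factor.

## 4 Applications

### 4.1 SCO with Dual Averaging and Frank-Wolfe

Let the loss $\ell$ be $G$-Lipschitz. Dual Averaging has $p_t=\nabla\ell(w_t;z)$, so (1) holds with $B=G$.

Suppose also that $\ell$ is $H$-smooth on a domain of diameter $D$. Variance-reduced Frank-Wolfe has $p_t=(t+1)\nabla\ell(w_t;z)-t\nabla\ell(w_{t-1};z)$ and $\|w_t-w_{t-1}\|\le D/t$, so (1) holds with $B=HD+G$.

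At the noise levels chosen by Ullah and Arora (2023), both methods therefore unlearn with $O(1+\rho n)$ expected gradient evaluations. Their accuracy analysis is a separate matter, which we do not revisit.

### 4.2 Less Noise with a Single Test

The proof also suggests a simpler algorithm. After computing $\Delta$, read off the noise $\xi_b=r_b-u_b$. Stack the vectors $\xi_b$ with $b\ni j$, and apply $M_{(\Delta,\dots,\Delta)}$ once to the stack. Keep all other noise, call the result $\xi'$, and return $F(x',\xi')$, where $x'$ is the updated ordering.

**Theorem 2.** *With this unlearning algorithm, the smaller variance $\sigma^2=B^2(1+\log_2n)/\rho^2$ gives $\rho$-TV stability, exact unlearning, and relative unlearning complexity at most $\rho+2/n$.*

## 5 Conclusion

For prefix-sum queries, the noise can absorb a change in the data, and exact unlearning reduces to restoring the law of that noise. The argument depends on each point being read once. If a point is read repeatedly, later shifts can depend on noise that has already been moved, and the independence we use is lost.

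## A Missing Details from Section 3

This appendix reconciles our statement with the printed text of Ullah and Arora (2023). The proof does not depend on it.

**Noise level:** Their Theorem 1 prints $\rho$ in the denominator of $\sigma^2$. Their stability lemma and applications use $\rho^2$, as we do, and the square is necessary.

To see this, take $d=1$, $p_t(w,z)=z$, $U_t(w,r)=r$ and output $w_n$, with $n-1$ a power of two. Let one point have value $B$ and the rest have value $0$. After that point is deleted, the output is $\mathcal N(0,\sigma^2)$. Before the deletion, it is shifted by $B$ with probability $1-1/n$. With the printed variance, the TV distance is $\Theta(B/\sigma)=\Theta(\sqrt\rho/\log n)$. This exceeds $\rho$ when $\rho=n^{-1/2}$ and $n$ is large.

**Test and reflection:** Their text inverts the density ratio and gives the reflection as $u-u'+r$. Either misprint breaks exactness. For $d=1$ and $u'>u$, either one yields an update that never increases $r$, so the mean cannot rise from $u$ to $u'$. We use the standard coupling, as do Nguyen-Tang and Arora (2026).

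**Indices:** We follow their prose in undoing the last point's own contribution and in resuming just after the rejected node. Their learning loop stops at $|S|-1$, whereas their figure and unlearning algorithm process all $|S|$ leaves. We follow the latter. With $T=n$, the model learnt from $S$ is the same.

**Horizon:** Stability must compare runs over a common horizon. Otherwise a learner that outputs its number of steps is a counterexample. We hold $T$ fixed, as in their template algorithm. Parts 2 and 3 do not need this, and hold for any output computed from the state.

Lemma 3 also gives stability of the full transcript $(r,w)$ under two other conventions:

- If neighbouring datasets differ by a replacement, order both by the same permutation. The TV distance is then at most $\rho/3$.
- If datasets are padded to a common length of at most $2n$ by dummy points obeying (1), then the padded orderings $x$ and $x'$ of Appendix B differ in at most two positions. The distance is at most $2(2+\log_2n)\cdot 2B/(\sqrt{2\pi}\,\sigma)\le\rho$.

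## B Missing Proofs from Section 3

**Proof of Theorem 1.** Let $j$ be the position of $z$ in the random ordering $x$. Copying $x_n$ to position $j$ and dropping position $n$ gives an ordering $x'$ of $S'=S\setminus\{z\}$. The map $x\mapsto(j,x')$ is a bijection onto $[n]\times\{\text{orderings of }S'\}$, as in the Fisher–Yates shuffle, so $x'$ is uniform.

*Exactness.* Condition on $x$. Line 1 of Algorithm 2 leaves the state $F(x_{<n},\xi)$. If $j=n$, then $x_{<n}=x'$. Otherwise these two sequences differ only at position $j$, and Lemma 3 below applies. In both cases the returned state has the law of $F(x',\xi)$. Averaging over $x$ gives the law of $\mathsf{TreeLearn}(S')$.

*Complexity.* By Lemma 3 and the inequality $1+\log_2n\le3\log n$, retraining has probability at most
$$(1+\log_2n)\,\frac{2B}{\sqrt{2\pi}\,\sigma}\le\frac{3\rho}{4\sqrt{2\pi}}<\frac\rho3.\tag{3}$$
So unlearning makes at most $2+\rho n/3$ queries in expectation, while learning makes $n$.

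*Stability.* By exactness, the models before and after unlearning have the laws of $\mathcal A(S)$ and $\mathcal A(S')$. They are equal unless we retrain, because $w_{\le n}$ is otherwise untouched. Their TV distance is thus at most $\rho/3$. Lemma 3 with $m=n$ gives the same bound (3) for a deletion from $n+1$ points, which covers insertions into $S$. ∎

### B.1 Lemmas for Unlearning

The first lemma involves no learner, and the second involves no probability.

**Lemma 1 (Shift or negate).** *In any dimension, fix $\Delta$ and let $\xi\sim\mathcal N(0,\sigma^2I)$ and $V\sim\mathsf{Unif}[0,1]$ be independent. Then $M_\Delta(\xi,V)\sim\mathcal N(0,\sigma^2I)$, and rejection has probability at most $\|\Delta\|/(\sqrt{2\pi}\,\sigma)$.*

*Proof.* An output $y$ arises by accepting $\xi=y+\Delta$ or by rejecting $\xi=-y$. Since $\phi$ is even, the output density is
$$\min\{\phi(y+\Delta),\phi(y)\}+\big(\phi(y)-\phi(y+\Delta)\big)_+=\phi(y).$$
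The rejection probability is the integral of the second term. That term vanishes if $\Delta=0$. Otherwise it is positive exactly on the half-space $\langle y,\Delta\rangle>-\|\Delta\|^2/2$. With $N\sim\mathcal N(0,\sigma^2)$, its integral is therefore
$$\mathbb P\big(N>-\tfrac12\|\Delta\|\big)-\mathbb P\big(N>\tfrac12\|\Delta\|\big)\le\frac{\|\Delta\|}{\sqrt{2\pi}\,\sigma}.\qquad∎$$

**Additional notation:** Fix sequences $x,x'$ of length $m$ that differ only at position $j$. Order the nodes inside $[m]$ as Algorithm 1 visits them. Given noise $\xi$, let $w$ be the iterates of $F(x,\xi)$ and put
$$\Delta=p_j(w_{\le j},x'_j)-p_j(w_{\le j},x_j),\qquad \tilde\xi_b=\xi_b-\Delta\,\mathbf 1\{j\in b\}.$$

**Lemma 2 (The noise absorbs the change).** *The state $F(x',\tilde\xi)$ is obtained from $F(x,\xi)$ by replacing $x_j$ with $x'_j$ and adding $\Delta$ to $g_j$ and to each $u_b$ with $b\ni j$. In particular, $r$ and $w$ are unchanged.*

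*Proof.* The equations in lines 3–5 of Algorithm 1 determine the state, so it suffices to check that the edited state satisfies them for $(x',\tilde\xi)$. Line 3 holds by the definition of $\Delta$. In line 4, the changes to $u_b$ and $\xi_b$ cancel. Line 5 involves only $r$ and $w$. ∎

**Lemma 3 (Replacement).** *Let the $\xi_b$ be independent $\mathcal N(0,\sigma^2I)$ vectors. Applied to $F(x,\xi)$ with $z'=x'_j$, lines 2–6 of Algorithm 2 return a state with the law of $F(x',\xi)$. They retrain with probability at most $(1+\log_2m)\cdot2B/(\sqrt{2\pi}\,\sigma)$.*

*Proof.* Condition on the noise at the nodes ending before $j$. This fixes $w_{\le j}$ and hence $\Delta$, and none of these nodes contains $j$. Draw $V_b$ in advance for every $b\ni j$, and set
$$\xi'_b=\begin{cases}M_\Delta(\xi_b,V_b)&\text{if }j\in b,\\ \xi_b&\text{otherwise.}\end{cases}$$
This map acts separately on independent coordinates, so $\xi'$ has the same law as $\xi$ by Lemma 1. At most $1+\log_2m$ nodes contain $j$. The retraining bound follows from Lemma 1, inequality (1) and a union bound.

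It remains to see that the returned state is distributed as $F(x',\xi')$. If all tests accept, then $\xi'=\tilde\xi$, and the returned state is $F(x',\xi')$ by Lemma 2.

Suppose that the first rejection is at node $c$. Then $\xi'$ agrees with $\tilde\xi$ before $c$. By Lemma 2 and (2), the entries kept by the algorithm, up to and including $r_c$, are those of $F(x',\xi')$. The algorithm completes this run with fresh noise. The kept entries, and the event that $c$ is the first rejection, depend only on variables at nodes up to $c$. The later $\xi'_b$ are independent Gaussians, independent of those variables. Using them as the fresh noise therefore leaves the law of the output unchanged, and makes the output $F(x',\xi')$. ∎

## C Missing Proofs from Section 4

**Proof of Theorem 2.** Condition as in Lemma 3. The stacked shift is then a constant vector of norm at most $2B\sqrt{1+\log_2n}$. By Lemma 1, $\xi'$ has the law of $\xi$, and the test rejects with probability at most $\sqrt{2/\pi}\,\rho\le\rho$. On acceptance, Lemma 2 produces $F(x',\xi')$ with the same iterates and no further query. On rejection, computing it takes at most $n$ queries. These facts take the place of Lemma 3 in the proof of Theorem 1. ∎
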